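# Comparison of regression curves by residual processes: an elementary proof and a boundary correction of the Dette–Neumeyer theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette and Neumeyer (2000) compare two regression curves on $[0,1]$ by means of two marked empirical processes of kernel residuals, and derive their Gaussian null limits from the theory of U-processes. We give a short proof which uses neither U-statistics nor entropy bounds and requires only a finite error variance. Summation by parts bounds the smoothing remainder, path by path, by the oscillation of the process of the true errors.

Under the original smoothness and bandwidth conditions we obtain the original limits after subtracting an explicit deterministic bias. This bias is negligible for kernels of order two, and for kernels of any order if boundary kernels are used. For the second process we assume that the expected denominator of the regression estimator stays away from zero, as it does for nonnegative kernels and for boundary kernels. Two examples show that the theorem is false if either the bias or this assumption is simply omitted.

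AMS Classification: Primary 62G10, Secondary 62G08, 60F17

Keywords and Phrases: comparison of regression curves, marked empirical process, summation by parts, boundary bias

## 1 Introduction

Suppose that two samples of total size $N=n_1+n_2$ are observed in the model

$$Y_{ij}=f_i(X_{ij})+\sigma_i(X_{ij})\varepsilon_{ij},\qquad j=1,\dots,n_i;\quad i=1,2. \tag{1.1}$$

All $X_{ij}$ and $\varepsilon_{ij}$ are mutually independent, and $X_{ij}$ has a positive density $r_i$ on $[0,1]$. The errors are identically distributed with mean 0 and variance 1, and $\sigma_1,\sigma_2$ are square integrable. The hypothesis of interest is

$$H_0:\ f_1=f_2 . \tag{1.2}$$

For equal design points, Delgado (1993) based a test on cumulated differences of the responses. Dette and Neumeyer (2000) allowed different designs and heteroscedastic errors by cumulating the residuals from a pooled kernel estimator. Their main result, Theorem 2.2, gives the Gaussian limits of two such processes under $H_0$. We refer throughout to this report. The journal version [Neumeyer and Dette (2003)] modifies the procedure so as to admit larger bandwidths and is not discussed here.

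The difficulty is that the same data enter the estimator and the cumulative sum. The original proof handles the resulting double sums by Hoeffding decompositions, covering numbers, symmetrization, and the results of Nolan and Pollard (1987, 1988), which must first be extended to two samples. It is written out for the first process only, and its tightness argument uses a fourth moment of the errors. Related problems have also been treated by U-processes [see Delgado and González Manteiga (2001) or Feng and Song (2026)] or by empirical processes indexed by function classes [see Mohr and Neumeyer (2019) or Sun and Dubey (2026)]. These papers allow multivariate covariates. We know of no earlier proof of the theorem which avoids such tools.

We show that on the real line they are not needed. The residual process is the sum of a weighted process of the true errors, a bias term and a remainder. At the point $t$, the remainder involves only pairs of design points which lie on opposite sides of $t$ and within one bandwidth of it. One summation by parts bounds it by the oscillation of the error process over intervals of that size, which tends to zero. The same inequality controls the random denominator and the bias term, so both processes are treated at once. The proof also reveals two boundary effects which the original statement overlooks. We state the theorem with the corresponding corrections and show by examples that they cannot be omitted.

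The ingredients are classical. Integration by parts against a kernel of bounded variation goes back to Nadaraya (1965), and the use of the oscillation modulus for kernel estimators to Stute (1982). That equicontinuity makes smoothing negligible is familiar for smoothed empirical processes [see van der Vaart (1994) or Beutner and Zähle (2023)]. Our decomposition is analogous to the splitting of a filtered partial sum into a main term and end effects in Phillips and Solo (1992). Our contribution is the observation that, after this splitting, these devices suffice for the double sums as well.

The theorem is stated in Section 2, the two examples are given in Section 3, and Section 4 contains the proofs.

## 2 The residual processes and their weak convergence

For some integer $d\ge2$ we assume

$$r_i,f_i\in C^d([0,1]),\qquad i=1,2, \tag{2.1}$$

and that the bandwidth $h$ and the sample sizes satisfy

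$$h\to0,\qquad Nh^{2d}\to0,\qquad Nh^2\to\infty,\qquad n_i/N\to\kappa_i\in(0,1). \tag{2.2}$$

The kernel $K$ is symmetric, of bounded variation and compactly supported. After rescaling $h$ we may suppose that it vanishes outside $[-1,1]$. It satisfies

$$\int K(u)\,du=1,\qquad \int u^\ell K(u)\,du=0\quad(1\le\ell\le d-1). \tag{2.3}$$

We write $K_h(x,y)=h^{-1}K_x((x-y)/h)$ and cover two choices of $K_x$ simultaneously.

* *Plain kernel.* Here $K_x=K$ for all $x$. This is the definition in Dette and Neumeyer (2000).
* *Boundary kernels* [see Gasser, Müller and Mammitzsch (1985)]. Here $K_x=K$ for $x\in[h,1-h]$. For the other $x\in[0,1]$, the function $K_x$ vanishes outside $[-1,1]\cap[(x-1)/h,x/h]$ and satisfies (2.3). Its total variation is bounded uniformly in $x$ and $h$, and $K_x(u)$ is jointly measurable.

The pooled density and regression estimators are

$$\hat r=\hat r_1+\hat r_2,\qquad \hat r_i(x)=\frac1N\sum_{j=1}^{n_i}K_h(x,X_{ij}),\qquad \hat f(x)=\frac1{N\hat r(x)}\sum_{i=1}^2\sum_{j=1}^{n_i}K_h(x,X_{ij})Y_{ij}.$$

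For $\nu=1,2$ and $t\in[0,1]$ the residual processes are

$$\hat R_N^{(\nu)}(t)=\frac1N\sum_{i=1}^2(-1)^{i-1}\sum_{j=1}^{n_i}\bigl(Y_{ij}-\hat f(X_{ij})\bigr)\,\hat r(X_{ij})^{2-\nu}\,I\{X_{ij}\le t\}. \tag{2.4}$$

Put $r=\kappa_1r_1+\kappa_2r_2$, $r_N=(n_1r_1+n_2r_2)/N$ and $\bar r=E\hat r$. For $\nu=1$ the denominator of $\hat f$ cancels in (2.4). For $\nu=2$ it does not, and in this case only we require

$$\liminf_{N\to\infty}\ \inf_{x\in[0,1]}\bar r(x)>0. \tag{2.5}$$

With boundary kernels $\bar r\to r$ uniformly, so (2.5) is automatic. With the plain kernel we have, uniformly in $x$,

$$\bar r(x)=r(x)\,G\Bigl(\frac{x\wedge(1-x)}h\Bigr)+o(1),\qquad G(s)=\int_{-\infty}^sK(u)\,du .$$

Then (2.5) says that $G>0$ on $[0,1]$, which is true in particular if $K\ge0$.

Under $H_0$ write $f=f_1=f_2$, and define the deterministic functions

$$b(x)=\int_0^1K_h(x,y)\bigl(f(x)-f(y)\bigr)r_N(y)\,dy,$$

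$$\beta_N^{(\nu)}(t)=\int_0^t b(x)\,\bar r(x)^{1-\nu}\,\frac{n_1r_1(x)-n_2r_2(x)}N\,dx .$$

Zeroth powers are read as 1, and $\|\cdot\|$ denotes the supremum norm on $[0,1]$.

**Proposition 2.1.** *Assume $H_0$ and (2.1)–(2.3), and (2.5) if $\nu=2$. Then $\|\beta_N^{(\nu)}\|=O(h^2)$ for the plain kernel, and $\|\beta_N^{(\nu)}\|=O(h^d)$ for boundary kernels.*

**Theorem 2.2.** *Let $\nu\in\{1,2\}$. Assume $H_0$ and (2.1)–(2.3), and (2.5) if $\nu=2$. Let $Z^{(\nu)}$ be the centered Gaussian process with continuous paths and covariance*

$$H^{(\nu)}(s,t)=4\int_0^{s\wedge t}\bigl(\sigma_1^2(x)\kappa_2r_2(x)+\sigma_2^2(x)\kappa_1r_1(x)\bigr)\frac{\kappa_1r_1(x)\,\kappa_2r_2(x)}{r(x)^{2\nu-2}}\,dx .$$

*(a) The process $\sqrt N(\hat R_N^{(\nu)}-\beta_N^{(\nu)})$ converges weakly to $Z^{(\nu)}$ in $D[0,1]$.*

*(b) The process $\sqrt N\hat R_N^{(\nu)}$ converges weakly to $Z^{(\nu)}$ if and only if $\sqrt N\|\beta_N^{(\nu)}\|\to0$. This condition holds if $d=2$. For arbitrary $d$ it holds if $Nh^4\to0$ or if boundary kernels are used.*

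**Remark 2.3.** Dette and Neumeyer write $r$ for our $d$. They assume a piecewise monotone kernel, and such a kernel has bounded variation if it is bounded. Boundedness of $K$, independence of errors and design, and square integrability of $\sigma_i$ are tacit in their paper. We do not use their further conditions $h^d\log N\to0$ and $n_i/N=\kappa_i+O(1/N)$.

They assert the convergence in (b) without the condition on the bias and without (2.5). Thus Theorem 2.2 proves their assertion for the first process in every case in which it is true, and does the same for the second process under (2.5).

## 3 Some remarks on the boundary

Both examples use the plain kernel, $r_1=r_2=\sigma_1=\sigma_2\equiv1$, standard normal errors and $n_1=\lfloor N/3\rfloor$. Both satisfy all hypotheses of Dette and Neumeyer (2000).

**Example 3.1 (the bias cannot be omitted).** Let $f(x)=x$, $d=4$, $h=N^{-1/5}$ and

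$$K(u)=\tfrac{15}{32}(3-10u^2+7u^4)\,I\{|u|\le1\}.$$

Here $G\ge1/2$ on $[0,1]$, so (2.5) holds. For $0\le s\le1$ and $h<1/2$, substitution gives

$$\beta_N^{(\nu)}(sh)=\frac{n_1-n_2}N\,h^2\int_0^sG(v)^{1-\nu}\int_{-1}^vuK(u)\,du\,dv .$$

Since $\int_{-1}^0uK(u)\,du=-5/64$, the double integral is nonzero for small $s>0$. Hence $\sqrt N\|\beta_N^{(\nu)}\|\ge cN^{1/10}$ for some $c>0$ and all large $N$. By Theorem 2.2(a), $\sqrt N\|\hat R_N^{(\nu)}\|\to\infty$ in probability for $\nu=1,2$, although $H_0$ holds. The step of the original proof which fails here is its estimate (5.14).

**Example 3.2 (condition (2.5) cannot be omitted).** Let $f=0$, so that $b=0$, and let $d=2$ and $h=N^{-3/10}$. Choose a symmetric, piecewise monotone kernel $K\in C^2(\mathbb R)$ with support in $[-1,1]$ as follows. It is nonpositive on $[0,1/3]$ with integral $-1/2$ there, zero on $[1/3,2/3]$, and nonnegative on $[2/3,1]$ with integral 1 there.

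This is a kernel of order two, but $\bar r=0$ on $[h/3,2h/3]$. We show in Section 4.4 that, with probability bounded away from zero, $\sqrt N\hat R_N^{(2)}$ is undefined or has a jump larger than 1. It therefore cannot converge to a process with continuous paths.

## 4 Proofs

Besides the central limit theorem and the maximal inequalities of Kolmogorov and Doob, we use two textbook facts [see Billingsley (1968), Theorems 16.4, 15.1 and 15.5].

* *Donsker's theorem.* The empirical process of an i.i.d. sample from a continuous distribution on $[0,1]$ converges weakly in $D[0,1]$ to a process with continuous paths.
* *Convergence criterion.* Suppose that the finite dimensional distributions of processes $M_N$ in $D[0,1]$ converge, and that for every $\delta>0$

$$\lim_{m\to\infty}\limsup_{N\to\infty}P\Bigl(\sup_{|s-t|\le1/m}|M_N(t)-M_N(s)|>\delta\Bigr)=0. \tag{4.1}$$

  Then $M_N$ converges weakly to a process with continuous paths.

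Throughout, $N$ is large, $C$ denotes a generic constant, and $f$ is continued by constants outside $[0,1]$. We write $V(\varphi)$ for the total variation of a function $\varphi$ on $\mathbb R$. We fix $\nu$ and drop it as a superscript.

### 4.1 Proof of Proposition 2.1

Since $f$ is Lipschitz continuous, $|b|\le Ch$. If $x\in[h,1-h]$, or if boundary kernels are used, then

$$b(x)=\int K_x(u)\,g_x(x-hu)\,du,\qquad g_x(y)=\bigl(f(x)-f(y)\bigr)r_N(y).$$

As $g_x(x)=0$, Taylor's formula and (2.3) bound this by $Ch^d$. Thus

$$\|b\|\le Ch,\qquad |b|\le Ch^d\ \text{ on }[h,1-h]\ \text{ (on }[0,1]\text{ for boundary kernels)}. \tag{4.2}$$

The other factors in the definition of $\beta_N$ are bounded, and integration gives the assertion. $\square$

### 4.2 Proof of Theorem 2.2

Number the pooled observations as $(X_k,Y_k)$, $k=1,\dots,N$, and let $i(k)$ be the sample containing the $k$th one. Put

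$$s_k=(-1)^{i(k)-1},\qquad \eta_k=Y_k-f(X_k),\qquad I_k=I\{X_k\le t\},$$

and write $\hat w=\hat r^{\,1-\nu}$, $\bar w=\bar r^{\,1-\nu}$, $w=r^{1-\nu}$. Define

$$a_{jk}=\frac1N s_j\hat w(X_j)K_h(X_j,X_k),\qquad \hat b(x)=\frac1N\sum_kK_h(x,X_k)\bigl(f(x)-f(X_k)\bigr),$$

so that $E\hat b=b$. From (2.4) and the identity $(\eta_j-\eta_k)I_j=(\eta_jI_j-\eta_kI_k)+\eta_k(I_k-I_j)$ we obtain

$$\sqrt N\hat R_N(t)=\frac1{\sqrt N}\sum_{j,k}a_{jk}(Y_j-Y_k)I_j=T_N(t)+S_N(t)+B_N(t), \tag{4.3}$$

where

$$\begin{aligned}
T_N(t)&=\frac1{\sqrt N}\sum_kc_k\eta_kI_k,\qquad c_k=\sum_j(a_{kj}-a_{jk}),\\
S_N(t)&=\frac1{\sqrt N}\sum_{j,k}a_{jk}\eta_k(I_k-I_j),\\
B_N(t)&=\frac1{\sqrt N}\sum_js_j\hat w(X_j)\hat b(X_j)I_j .
\end{aligned}$$

We need two lemmas. For a finite signed measure $\lambda$ on $\mathbb R$ define its oscillation by

$$\omega(\lambda)=\sup\{|\lambda(J)|:\ J\text{ an interval of length at most }2h\}.$$

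**Lemma 4.1.** *If $\varphi$ has bounded variation and vanishes outside an interval $J$ of length at most $2h$, then*

$$\Bigl|\int\varphi\,d\lambda\Bigr|\le V(\varphi)\,\omega(\lambda).$$

**Proof.** Write $\varphi=\varphi_1-\varphi_2$ with nonnegative nondecreasing functions such that $\sup\varphi_1+\sup\varphi_2=V(\varphi)$. By Fubini's theorem,

$$\int_J\varphi_\ell\,d\lambda=\int_0^{\sup\varphi_\ell}\lambda\bigl(J\cap\{\varphi_\ell>z\}\bigr)\,dz,$$

and each set $J\cap\{\varphi_\ell>z\}$ is a subinterval of $J$. $\square$

The second lemma involves no smoothing. It is the classical limit theorem for the true errors [see Bhattacharya (1974) or Stute (1997)], and a proof is included in Section 4.3.

**Lemma 4.2.** *For bounded measurable functions $\gamma_1,\gamma_2$, the process*

$$M_N(t)=\frac1{\sqrt N}\sum_k\gamma_{i(k)}(X_k)\,\eta_kI_k$$

*converges weakly in $D[0,1]$ to a centered Gaussian process with continuous paths and covariance $v(s\wedge t)$, where $v(t)=\sum_{i=1}^2\kappa_i\int_0^t\gamma_i^2\sigma_i^2r_i\,dx$.*

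Let $P_i$ be the distribution with density $r_i$, and consider the signed measures

$$\alpha_i=\frac1{\sqrt N}\sum_{k:\,i(k)=i}(\delta_{X_k}-P_i),\qquad \mu=\frac1{\sqrt N}\sum_k\eta_k\delta_{X_k}.$$

By Donsker's theorem and Lemma 4.2 with $\gamma_i\equiv1$, their distribution functions converge weakly to processes with continuous paths. Since $h\to0$,

$$\omega(\alpha_1)+\omega(\alpha_2)+\omega(\mu)=o_p(1). \tag{4.4}$$

*Step 1: the design.* The function $y\mapsto K_h(x,y)$ vanishes outside $[x-h,x+h]$, and its variation and absolute value are at most $C/h$. On this interval $f(x)-f(y)$ has variation and absolute value at most $Ch$. The product of the two functions therefore has variation at most $C$. Lemma 4.1 with $\lambda=\alpha_i$ and (4.4) give

$$\|\hat r_i-E\hat r_i\|=o_p\Bigl(\frac1{h\sqrt N}\Bigr),\qquad \|\hat b-b\|=o_p\Bigl(\frac1{\sqrt N}\Bigr). \tag{4.5}$$

Recall that $h\sqrt N\to\infty$. If $\nu=2$, then (2.5) and (4.5) show that $\hat r$ is bounded away from zero with probability tending to one. We may restrict attention to this event, which depends on the design only. For both values of $\nu$ it follows that

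$$\|\hat w\|=O_p(1),\qquad \|\hat w-\bar w\|=o_p\Bigl(\frac1{h\sqrt N}\Bigr). \tag{4.6}$$

Since $E\hat r_i\to\kappa_ir_i$ uniformly on $[h,1-h]$, we also have

$$\sup_{x\in[h,1-h]}\bigl(|\hat r_i(x)-\kappa_ir_i(x)|+|\hat w(x)-w(x)|\bigr)=o_p(1). \tag{4.7}$$

Finally,

$$L_N:=\sup_t\frac{\#\{j:|X_j-t|\le h\}}{Nh}\le C+\frac{\omega(\alpha_1)+\omega(\alpha_2)}{h\sqrt N}=O_p(1). \tag{4.8}$$

*Step 2: the remainder $S_N$.* If $a_{jk}(I_k-I_j)\ne0$, then $|X_j-X_k|\le h$ and $t$ lies between $X_j$ and $X_k$. Consequently

$$S_N(t)=\frac1N\sum_{j:\,|X_j-t|\le h}s_j\hat w(X_j)\int K_h(X_j,y)\bigl(I\{y\le t\}-I_j\bigr)\,d\mu(y).$$

The sum has at most $NhL_N$ terms. Each integrand vanishes outside $[X_j-h,X_j+h]$ and has variation at most $C/h$. Lemma 4.1 is a deterministic inequality, so it applies regardless of the dependence between the integrand and $\mu$. It yields

$$\|S_N\|\le C\,L_N\,\|\hat w\|\,\omega(\mu)=o_p(1). \tag{4.9}$$

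*Step 3: the main term $T_N$.* By (4.6) and (4.8), $\max_k|c_k|\le CL_N\|\hat w\|=O_p(1)$. If $X_k\in[2h,1-2h]$, only points $X_j\in[h,1-h]$ with $|X_j-X_k|\le h$ contribute to $c_k$, and for these $K_h(X_j,X_k)=K_h(X_k,X_j)$. By (4.7), (4.8) and the uniform continuity of $w$ we obtain, uniformly over such $k$,

$$\begin{aligned}
c_k&=\frac1N\sum_jK_h(X_k,X_j)\bigl\{s_k\hat w(X_k)-s_j\hat w(X_j)\bigr\}\\
&=\frac{w(X_k)}N\sum_jK_h(X_k,X_j)(s_k-s_j)+o_p(1)\\
&=2s_kw(X_k)\,\hat r_{3-i(k)}(X_k)+o_p(1)\;=\;\gamma_{i(k)}(X_k)+o_p(1),
\end{aligned}$$

where $\gamma_1=2\kappa_2r_2w$ and $\gamma_2=-2\kappa_1r_1w$.

The average $N^{-1}\sum_k\sigma_{i(k)}^2(X_k)$ has bounded expectation, and its part with $X_k\notin[2h,1-2h]$ has expectation tending to zero. Therefore

$$D_N:=\frac1N\sum_k\bigl(c_k-\gamma_{i(k)}(X_k)\bigr)^2\sigma_{i(k)}^2(X_k)=o_p(1).$$

Let $M_N$ be the process of Lemma 4.2 for these $\gamma_i$. The $c_k$ depend on the design only. Hence, given the design, $T_N(t)-M_N(t)$ runs through the partial sums of independent centered variables with total variance $D_N$. Kolmogorov's inequality gives, for every $\delta>0$,

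$$P(\|T_N-M_N\|>\delta)\le E\min(1,D_N/\delta^2)\to0 .$$

For our choice of $\gamma_1,\gamma_2$,

$$v(t)=4\int_0^t\bigl(\sigma_1^2\,\kappa_1r_1\,\kappa_2^2r_2^2+\sigma_2^2\,\kappa_2r_2\,\kappa_1^2r_1^2\bigr)w^2\,dx=H(t,t).$$

Thus $T_N$ converges weakly to $Z$.

*Step 4: the bias term $B_N$.* By (4.2), (4.5) and (4.6),

$$\|\hat w\hat b-\bar wb\|\le\|\hat w\|\,\|\hat b-b\|+\|b\|\,\|\hat w-\bar w\|=o_p(N^{-1/2}).$$

Hence, uniformly in $t$,

$$B_N(t)-\sqrt N\beta_N(t)=\int_{[0,t]}\bar wb\,d(\alpha_1-\alpha_2)+o_p(1).$$

The measure $|\alpha_1|+|\alpha_2|$ has mass at most $2\sqrt N$. So the region where (4.2) gives $|b|\le Ch^d$ contributes $O(\sqrt Nh^d)=o(1)$ to the integral. For boundary kernels this region is all of $[0,1]$.

For the plain kernel two intervals of length $h$ remain. Extend $r_N$ by zero and put $k_h=h^{-1}K(\cdot/h)$. Then $\bar r=k_h*r_N$ and $b=f\bar r-k_h*(fr_N)$. Convolution with $k_h$ increases the variation by at most the factor $\int|K|$. Hence $\bar r$ and $b$ are bounded and have bounded variation on $[0,1]$, uniformly in $N$. The same is then true of $\bar wb$, where (2.5) is used if $\nu=2$. By Lemma 4.1, the two intervals, intersected with $[0,t]$, contribute at most $C(\omega(\alpha_1)+\omega(\alpha_2))$. In both cases

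$$\|B_N-\sqrt N\beta_N\|=o_p(1). \tag{4.10}$$

Part (a) now follows from (4.3), (4.9), (4.10) and Step 3.

In part (b), sufficiency is immediate from (a), and the listed cases follow from Proposition 2.1 and (2.2). For necessity, suppose that $\sqrt N\hat R_N$ converges weakly to $Z$, and let $t_N$ maximize $|\beta_N|$. Every subsequence has a further subsequence along which $t_N$ converges to some $t$. Because $Z$ has continuous paths, both $\sqrt N\hat R_N(t_N)$ and $\sqrt N(\hat R_N-\beta_N)(t_N)$ then converge in distribution to $Z(t)$. Their difference is deterministic, so it must tend to zero. $\square$

### 4.3 Proof of Lemma 4.2

The finite dimensional distributions converge by the central limit theorem, applied to each of the two independent samples.

Fix $\delta>0$ and $s<t$, and put $\Delta_N=M_N(t)-M_N(s)$. Given the design, $M_N(u)-M_N(s)$, $s\le u\le t$, runs through partial sums of independent centered variables. Doob's inequality, applied with the convex function $(|\cdot|-\delta)_+$, gives

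$$P\Bigl(\sup_{s\le u\le t}|M_N(u)-M_N(s)|>2\delta\Bigr)\le\delta^{-1}E(|\Delta_N|-\delta)_+ .$$

The variables $\Delta_N$ are bounded in $L^2$ and converge in distribution to a centered normal variable $\Delta$ with variance $v(t)-v(s)$. By uniform integrability the right-hand side converges to

$$\delta^{-1}E(|\Delta|-\delta)_+\le\delta^{-4}E\Delta^4=3\delta^{-4}\bigl(v(t)-v(s)\bigr)^2 .$$

Summing over the intervals $[(\ell-1)/m,\ell/m]$, $\ell=1,\dots,m$, we obtain

$$\limsup_{N\to\infty}P\Bigl(\sup_{|s-t|\le1/m}|M_N(t)-M_N(s)|>6\delta\Bigr)\le\frac{3v(1)}{\delta^4}\max_\ell\Bigl\{v\Bigl(\frac\ell m\Bigr)-v\Bigl(\frac{\ell-1}m\Bigr)\Bigr\}.$$

Since $v$ is continuous, (4.1) follows. $\square$

### 4.4 Proof of the assertion in Example 3.2

Let $J=[h/3,2h/3]$, so that $\bar r=0$ on $J$. By Lindeberg's theorem, $\sqrt{Nh}\,(\hat r(h/3),\hat r(2h/3))$ is asymptotically centered normal. The limiting covariance is the Gram matrix of $K(1/3-\cdot)$ and $K(2/3-\cdot)$ in $L^2[0,\infty)$. It is nonsingular, because these functions are nonzero and their supports have different right endpoints. Hence the event $A_N$ that the two values have opposite signs has a positive limiting probability. On $A_N$ the continuous function $\hat r$ has a zero in $J$.

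Lemma 4.1 applied to $K'$ gives $\sup_J|\hat r'|=O_p(N^{-1/2}h^{-2})$. The largest spacing of the uniform design is $O_p(\log N/N)=o_p(h)$. So on $A_N$ the design point $X_j\in J$ which minimizes $|\hat r|$ satisfies

$$|\hat r(X_j)|=O_p(N^{-3/2}h^{-2}\log N).$$

Either $\hat r(X_j)=0$ and the process is undefined, or the jump of $\sqrt N\hat R_N^{(2)}$ at $X_j$ has size $|Q|/(\sqrt N|\hat r(X_j)|)$, where

$$Q=\frac1N\sum_kK_h(X_j,X_k)(\eta_j-\eta_k).$$

Given the design, $Q$ is centered normal with variance at least $N^{-2}\sum_{k\ne j}K_h^2(X_j,X_k)$. By Lemma 4.1 applied to $K^2$, this exceeds $c/(Nh)$ for some $c>0$ with probability tending to one. On $A_N$ the reciprocal of the jump size is therefore

$$O_p\Bigl(\frac{\log N}{\sqrt{Nh^3}}\Bigr)=O_p(N^{-1/20}\log N)=o_p(1),$$

which proves the assertion. $\square$
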